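# Cutoff for the Metropolis Algorithm for Hard Spheres at Small Positive Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Metropolis algorithm for $N$ hard spheres of diameter 1 in a cube of side $L$, in dimension $d\ge2$. The density $N/L^d$ is fixed and below a constant depending only on $d$. The step size $h>0$ is fixed and arbitrary. For starting points outside a set of vanishing equilibrium measure, the labelled chain has a total variation cutoff at $NL^2\log N/(2\pi^2D)$ steps, where $D>0$ is the self-diffusion coefficient. If only $N^\theta$ labels are recorded, with $0<\theta\le1$, the cutoff time is multiplied by $\theta$.

## 1. The problem of hard spheres

Let $d\ge2$ and $\Lambda=[0,L]^d$. Let $\mu$ be the uniform probability on
$$\mathcal O=\{X=(x_1,\dots,x_N)\in\Lambda^N:\ |x_i-x_j|>1\text{ for }i\ne j\}.$$
To sample $\mu$, the algorithm of Metropolis et al. [1] repeats the following step.

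- Draw a label $i$ uniformly, and a point $y$ uniformly in $B(x_i,h)$. Let $X^{i\to y}$ be $X$ with $x_i$ replaced by $y$.
- Go to $X^{i\to y}$ if it lies in $\mathcal O$. Otherwise stay at $X$.

Denote the kernel by $t_h$ and the associated self-adjoint operator by $T_h$.

**Question.** How many steps are needed when $N\to\infty$, with $h$ and the density $\rho=N/L^d$ fixed?

Diaconis, Lebeau and Michel [2,3] fix $N$, assume that $N/L$ is small, and let $h\to0$. They describe the top of the spectrum through the Neumann Laplacian of $\mathcal O$ and deduce total variation bounds, uniform in the starting point. The dependence on $N$ is left open, and their hypothesis excludes a fixed density. Sparse jammed configurations [4] obstruct a direct extension.

At positive density, the rapid mixing results we know of concern other chains. These relocate a sphere anywhere in the box [5,6,7], or create and delete spheres [8,9]. Cutoff is known for some lattice systems with local moves: adjacent transpositions [10], simple exclusion [11] and the 15-puzzle [12]. In contrast with these, hard spheres have a continuous state space and a correlated equilibrium, and they can cage one another.

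### Main results

Consider the infinite hard-sphere gas in equilibrium at density $\rho$, in which each sphere attempts Metropolis moves at rate 1. If $x(t)$ is the displacement of a tagged sphere, the *self-diffusion coefficient* is
$$D=D(\rho,h)=\lim_{t\to\infty}\frac{\mathbb E|x(t)|^2}{2dt}.$$
Put $\lambda=\pi^2D/L^2$, the first nonzero Neumann eigenvalue of $-D\Delta$ on $\Lambda$.

Let $d_m(n,X)$ be the total variation distance between $t_h^n(X,\cdot)$ and $\mu$ after the labels $m+1,\dots,N$ are erased. All $N$ positions are still recorded, and $d_N$ is the usual distance.

**Theorem 1.** *For each $d\ge2$ there is $\rho_0>0$ with the following property. Fix $0<\rho\le\rho_0$ and $h>0$. Then $D>0$. Moreover, let $1\le m\le N$ with $m=N^{\theta+o(1)}$ and $0\le\theta\le1$. Fix $s>0$ and put*
$$n=\Big\lfloor s\,\frac{NL^2\log N}{2\pi^2D}\Big\rfloor .$$
*Then, as $N\to\infty$,*
$$\int d_m(n,X)\,\mu(dX)\longrightarrow\begin{cases}1&\text{if }s<\theta,\\0&\text{if }s>\theta.\end{cases}$$

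The case $m=N$ is cutoff for the full chain from typical starting points. The case $m=1$ shows that the unlabelled configuration needs only $o(NL^2\log N)$ steps from such points. We make no claim about the worst starting point or the cutoff window, and we do not optimize $\rho_0$.

The upper bound rests on a spectral estimate. Put
$$\mathcal L=N(1-T_h),\qquad\mathcal E(f)=\langle\mathcal Lf,f\rangle_{L^2(\mu)}.$$
Let $V_k$ be the space of functions symmetric in $x_{k+1},\dots,x_N$. Let $\mathcal H_{\le k}$ be the span of all relabellings of $V_k$, and put $\mathcal H_k=\mathcal H_{\le k}\ominus\mathcal H_{\le k-1}$. We call $k$ the *level*. By the branching rule, $\mathcal H_k$ is the sum of the isotypic components of the symmetric group whose diagrams have first row $N-k$.

**Theorem 2.** *For $d,\rho,h$ as in Theorem 1, there are constants $c,C>0$ and permutation-invariant sets $\mathcal A\subset\mathcal O$ with $\mu(\mathcal A)=1-O(N^{-\infty})$ such that the following holds. Fix $\eta>0$, let $N$ be large, and let $f\in L^2(\mu)$ vanish outside $\mathcal A$.*

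1. *One has $\operatorname{Var}f\le CL^2\mathcal E(f)$. If $f\in\mathcal H_k$, then $\mathcal E(f)\ge ckL^{-2}\|f\|^2$.*
2. *If $f\in\mathcal H_k$ and $k\le N^{1-\eta}$, then $\mathcal E(f)\ge(1-\eta)k\lambda\|f\|^2$.*

The plan follows [2]: comparison of Dirichlet forms, quasimodes, eigenvalue counting, and then total variation. Here each step must hold with $N\to\infty$.

### Notation

Constants $c,C$ may depend on $d,\rho,h$ and on the finitely many Neumann eigenfunctions in use. Constants $c_d,C_d$ depend only on $d$, and $\rho_0$ is chosen small in terms of these alone. Integrals over new positions of a sphere are restricted to admissible positions.

Write $\partial f=f(X')-f(X)$, and let $\mathbf c$ be the jump kernel, so that
$$\mathcal Lf=-\int\partial f\,\mathbf c(X,dX'),\qquad\Gamma(f,g)=\tfrac12\int\partial f\,\partial g\,\mathbf c,\qquad\mathcal E(f,g)=\mu(\Gamma(f,g)).$$
We write $\Gamma(f)=\Gamma(f,f)$, and $f^{ij}$ for $f$ composed with the exchange of $x_i$ and $x_j$. We use three scales, all of size $N^{o(1)}$:
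$$b=(\log N)^{10},\qquad R=\exp\big((\log N)^{1-1/(8d^2)}\big),\qquad\ell=R^4.$$
For a large fixed power of two $K$, the *cells* are the $M=K^d$ cubes of side $L/K$ tiling $\Lambda$.

An event is *typical* if it has probability $1-O(N^{-\infty})$. We shall use countably many typical, permutation-invariant properties. By a diagonal argument, there is one typical invariant set $\mathcal A$ on which each of them holds for large $N$.

## 2. Basic properties

Given the other centres, a centre has density at most $2L^{-d}$. Hence the $p$-point correlation functions of $\mu$ are at most $(2\rho)^p$, and the one-point function is at least $\rho/2$.

Part (a) below uses the method of squaring the generator, as in [13]. Part (b) is the induction of Alev and Lau [14], with its input deduced from a spectral gap as in [15].

**Lemma 1.** *Let $p_1,\dots,p_n$ be probabilities on a space with a symmetric conflict relation. Assume that the points in conflict with a given point have $p_i$-measure at most $\gamma$. Assume that conflicts between the supports of $p_i$ and $p_j$ occur only along the edges of a graph of degree at most $\Delta$, where $1\le\Delta\le n$ and $\gamma\Delta\le1/16$.*

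*Let $\pi$ be $\bigotimes p_i$ conditioned on having no conflict. Let $E_i$ be conditional expectation given all variables but the $i$-th, and put $G=\sum_i(1-E_i)$.*

*(a) The spectral gap of $G$ is at least $1-4\gamma\Delta$.*

*(b) If the space has $q$ points, then $G$ has at most $(nq)^{E/\vartheta}$ eigenvalues in $[0,E]$, where $\vartheta=(en/\Delta)^{-16\gamma\Delta}$.*

*Proof.* (a) Put $Q_i=1-E_i$. If $i,j$ are not adjacent, then $Q_i$ and $Q_j$ commute.

If they are adjacent, fix the other variables. Any two conditional laws of $x_j$ given $x_i$ are within $4\gamma$ in total variation, and the same holds with $i,j$ exchanged. The maximal correlation of $x_i,x_j$ is therefore at most $4\gamma$. So the nonzero spectrum of $Q_i+Q_j$ is at least $1-4\gamma$, which means
$$Q_iQ_j+Q_jQ_i\ge-4\gamma(Q_i+Q_j).$$
Summing gives $G^2\ge(1-4\gamma\Delta)G$. The kernel consists of constants, because any two configurations can be moved, one point at a time, to a random third configuration avoiding both.

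(b) Let $\mathsf K_j$ be the space of families $F=(F_S(x_S))_{|S|=j}$, with $\|F\|^2$ the average of $\pi(F_S^2)$. Define $U:\mathsf K_j\to\mathsf K_{j+1}$ by
$$(UF)_S=|S|^{-1}\sum_{a\in S}F_{S\setminus a}.$$
Put $G_j=j(1-UU^*)$ on $\mathsf K_j$, so that $G_0=0$ and $G_n=G$.

Fix $x_S$ with $|S|=j-1$, leaving $u=n-j+1\ge2$ variables. The proof of (a) gives them a gap $1-4\gamma\min(\Delta,u-1)$. Hence, conditionally,
$$\operatorname{Var}\sum_ag_a(x_a)\le(1+(u-1)\gamma_u)\sum_a\mathbb Eg_a^2,\qquad\gamma_u=8\gamma\min\Big(1,\frac\Delta{u-1}\Big).$$
Take $g_a=F_{S\cup a}-(U^*F)_S$, whose sum is centred, and average over $S$ and $x_S$. The mean of $F_{S\cup a}F_{S\cup a'}$ over $a\ne a'$ is then at most
$$\|U^*F\|^2+\gamma_u(\|F\|^2-\|U^*F\|^2).$$
This mean equals $((j+1)\|UF\|^2-\|F\|^2)/j$. Thus
$$(j+1)(1-U^*U)\ge(1-\gamma_u)G_j.$$

The left side has the same eigenvalues below $j+1$ as $G_{j+1}$. Also $\prod_u(1-\gamma_u)\ge\vartheta$. Apply min-max repeatedly, from $j=n$ down to $j=\min(n,\lfloor E/\vartheta\rfloor)$. The count is at most $\dim\mathsf K_j\le(nq)^j$. ∎

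Part (a) applies to any number $n\le2N$ of spheres in $\Lambda$. Put
$$\sigma_F^2=\sup_XL^{-d}\sum_i\int|F(X^{i\to y})-F(X)|^2dy.$$
The Poincaré inequality and its standard concentration consequence [16] give
$$\operatorname{Var}F\le C\sigma_F^2,\qquad\mu(|F-\mu F|>t\sigma_F)\le Ce^{-ct}.\tag{1}$$
We may therefore assume that on $\mathcal A$:

- every ball centred in $\Lambda$, of radius $r\in[b,2dL]$, contains between $c_d\rho r^d$ and $C_d\rho r^d$ centres;
- the number of centres in each cell is within $\sqrt N\log^2N$ of its mean.

We use the following low-activity facts ([17, Ch. 4], [18]). For small $\rho$, there is an activity whose infinite-volume Gibbs measure $\nu$ is unique, isometry-invariant, ergodic and of density $\rho$. Under the grand canonical measure $\nu_\Lambda$ at this activity, the particle number has variance $O(L^d)$. On the set of points of $\Lambda$ at distance at least $r$ from the walls, $\nu_\Lambda$ and $\nu$ differ by at most $CL^de^{-cr}$ in total variation. Let $\nu^0$ be the Palm measure of $\nu$.

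**Lemma 2.** *Let $|f|\le1$ on $[0,1]^d$. Let $g$ be a function of the configuration in $B(0,\ell)$, with $|g|\le\ell^C$. Typically,*
$$\Big|\frac1N\sum_if(x_i/L)\,g(X-x_i)-\nu^0(g)\int f\Big|\le L^{-1/2}.$$

*Proof.* Let $S$ be the sum. By (1), it is typically within $\ell^C\sqrt N$ of its mean.

Let $\mu_n$ be the law of $n$ spheres, and let $V$ be the volume available to one more. For $n<2N$,
$$\mu_{n+1}(S)=\mu_n(SV)/\mu_n(V)+O(\ell^C).$$
Here $V\ge L^d/2$, and (1) gives $|\operatorname{Cov}(S,V)|\le\ell^CN$. Hence $|\mu_nS-\mu_NS|\le\ell^C|n-N|$. For $n>2N$ this bound is trivial.

Under $\nu_\Lambda$, the mean of $|n-N|$ is at most $\ell^CL^{d-1}$. Finally,
$$\nu_\Lambda(S)=N\nu^0(g)\int f+O(\ell^CL^{d-1}).\qquad∎$$

Taking $g=1$ and indicators of dyadic cubes, we may assume that the points $x_i/L$ equidistribute, uniformly on $\mathcal A$.

## 3. Comparison with long jumps

Define
$$\mathcal G_r(f)=r^{-d}\sum_i\int\mu(dX)\int_{|y-x_i|\le r}|f(X^{i\to y})-f(X)|^2dy.$$

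**Proposition 3.** *If $f$ vanishes outside $\mathcal A$ and $r\ge R$, then $\mathcal G_r(f)\le Cr^2\mathcal E(f)$.*

We first free caged spheres at a cost $N^{o(1)}$. We then transport them over long distances with only a constant loss.

### Regular configurations

Join centres at distance at most 4, and call the components *clusters*. The *halo* of a cluster of $p$ centres is its $10dp$-neighbourhood. Counting spanning trees gives
$$\frac1{p!}\operatorname{vol}\{(y_1,\dots,y_p)\text{ forming one cluster},\ y_1\in A\}\le C_d^p|A|.\tag{2}$$

Tile $\Lambda$ by equal *blocks* of side in $[b,2b]$, and each block by $\lfloor b\rfloor^d$ cubic *sites*. A site is *free* if its distance to every centre exceeds 1. Put $n_0=(\log N)^{1+1/(2d)}$.

Call a configuration *regular* if it satisfies the upper density bound of Section 2 and the following conditions.

- **(R1)** For each $x\in\Lambda$, the clusters whose halo contains $x$ have at most $n_0$ centres in total.
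- **(R2)** For each $x\in\Lambda$, halos cover at most half of $B(x,b)\cap\Lambda$.
- **(R3)** Each axis-parallel row of blocks is crossed lengthwise by at least $\lfloor b\rfloor^{d-1}/2$ disjoint paths of face-adjacent free sites.

Regularity survives the deletion of a sphere. We check that it is typical, so that it may be assumed on $\mathcal A$.

For (R1), let $Y$ be the total size of the clusters whose halo meets a given unit cube. The correlation bound and (2) give
$$\mu(e^Y)\le\exp\sum_{p\ge1}(C_dp)^d(C_d\rho)^p\le C.$$

For (R2), a given point lies in a halo with probability at most $C_d\rho$. Apply (1) to the volume covered in $B(x,b)$ by halos of clusters of size at most $n_0$. For this function $\sigma_F^2\le Cn_0^{2d}b^d$.

For (R3), split a row into planar strips of width $\lfloor b\rfloor$; compare [19, Ch. 11]. Suppose a strip has fewer than $\lfloor b\rfloor/2$ disjoint crossings. By Menger's theorem and planar duality, a path with diagonal steps allowed crosses its width, and at least half of its $p\ge\lfloor b\rfloor$ sites are not free. For a given path this has probability at most $2^p(C_d\rho)^{c_dp}$, and there are at most $L8^p$ paths.

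Union bounds finish all three verifications.

### Freeing a sphere

**Lemma 4.** *For every $f$,*
$$\sum_i\int_{\{X\setminus x_i\ \mathrm{regular}\}}\mu(dX)\int_{|y-x_i|\le2db}|f(X^{i\to y})-f(X)|^2dy\le R\,\mathcal E(f).$$

*Proof.* **Open moves.** Put $h_1=\min(h,1)/2$. Call the relocation of a centre between $x$ and $z$ *open* if some connected subset of $\Lambda$, of diameter at most $Cb$, comes within $h/2$ of both points and stays at distance at least $\sqrt{1+h_1^2}$ from the other centres.

Cover this set by cubes of a grid whose mesh is small in terms of $h$. Comparing the averages of $f$ on consecutive cubes shows that the integral of $|\partial f|^2$ over all open moves is at most $b^C\mathcal E(f)$.

**Exposed points.** Fix $i$ and put $x=x_i$. After reflections we may assume $x\in[0,L/2]^d$. All our moves occur within $C_db$ of $x$, so we may work in the orthant $[0,\infty)^d$.

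For a cluster $\mathcal C$, let $\mathcal C^+$ be its closed 2-neighbourhood in the orthant. These sets are connected and disjoint. Say that $\mathcal C$ *encloses* the points in bounded components of the complement of $\mathcal C^+$. Such points lie in its halo, because $d\ge2$ and a point outside the halo can escape along a coordinate direction. A point is *exposed* if, for every cluster, it lies in the unbounded component.

Two exposed points are joined by a connected set at distance at least 2 from all centres. Follow the segment between them. On meeting $\mathcal C^+$, replace the part up to the last point of $\mathcal C^+$ by the relative boundary of the unbounded component. This boundary is connected because the orthant is unicoherent.

**Dismantling a cage.** Call a point *remote* if it lies outside the halos of $X\setminus x$ and at distance at least $\sqrt b$ from $x$. By (R2), we can pass from $x$ to $y$ through a random point remote from both. Up to a factor $b^C$, it thus suffices to treat moves from $x$ to remote points $z$ with $|z-x|\le3db$.

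Let $S$ be the union of the cluster of $x$ and the clusters enclosing $x$. By (R1), $|S|\le n_0+1$, and $S$ lies within $Cn_0$ of $x$. At most $Cq^d$ of its clusters have size at most $q$, and at most $|S|/q$ are larger. So $S$ has at most $Cn_0^{d/(d+1)}$ clusters.

Choose a unit vector $u$ uniformly among those with positive coordinates. The expected number of pairs in $S$ whose projections on $u$ differ by at most 4 is at most
$$C\sum_{j\ne l}|x_j-x_l|^{-1}\le Cn_0^{2-1/d}.$$
We may therefore fix $u$ so that each slab of width 4 normal to $u$ contains at most $Cn_0^{1-1/(2d)}$ points of $S$.

Order $S$ by decreasing $u\cdot x_j$. A cluster of an initial segment of this order is either a whole cluster of $S$, or meets the slab just above the cut. Each initial segment thus has at most
$$p=C(\log N)^{1-1/(4d^2)}$$
clusters.

Move the spheres preceding $i$, in order, to uniform remote *storage points* in $B(x,b)$, at distance more than $20d$ from $z$ and from one another. Each choice has volume at least $c_db^d$ available. Then move $i$ to $z$, and return the stored spheres in reverse order.

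All these moves are open. Indeed, let $x_j$ be the original position of the moving sphere. For $t\ge0$, the point $x_j+tu$ has distance at least $\sqrt{1+t^2}$ from the centres of $S$ still in place. For $t\le2$, it has distance more than 2 from all other centres.

No remaining part of $S$ encloses $x_j+2u$, as the ray shows. A cluster of $X$ outside $S$ enclosing this point would enclose the original cluster of $x_j$, and hence $x$, contrary to the definition of $S$. Stored spheres are too far away to enclose it. So $x_j+2u$ is exposed. The destination is exposed because it lies outside all halos.

**Congestion.** Each path has at most $2n_0+1$ moves. By Cauchy–Schwarz, it remains to bound the density with which a given open move is used.

Suppose that $q$ spheres, other than $i$ and the moving one, are in storage. Recovering $i$ and the unknown one of $x,z$ costs $b^C$. There are at most $(C_d\rho b^d)^q/q!$ choices for the stored labels. Their storage points have density at most $(C_db^{-d})^q$. Their original positions lie within $Cb$ and form at most $p$ clusters. Summing over $q$ and using (2), the density is at most
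$$b^C\sum_{p'\le p}\Big(Cb^d\sum_{j\ge1}(C_d\rho)^j\Big)^{p'}\le b^{Cp}.$$
Since $b^{Cp}=R^{o(1)}$, the lemma follows. ∎

*Proof of Proposition 3.* We may assume $r\le dL$. Fix $i$ and the other centres, which are regular whenever they contribute. Let $g$ be $f$ as a function of $x_i$.

For a block $B$, let $g_B$ be the mean of $g$ over admissible positions, and put $v_B=\int_B|g-g_B|^2$. Let $e(A)$ be the Metropolis energy of $g$ for jumps inside $A$.

Take blocks $B,B'$ in one row, at distance at most $r$, and let $A$ be the part of the row from $B$ to $B'$. The means of $g$ on adjacent free sites $Q,Q'$ differ by at most $Ce(Q\cup Q')^{1/2}$. Telescope along the paths in (R3) and average over them. They use at most $Crb^{d-1}$ sites of $A$, so Cauchy–Schwarz gives
$$|g_B-g_{B'}|^2\le Cb^{1-d}\big(v_B+v_{B'}+r\,e(A)\big).$$
Join arbitrary nearby blocks by changing one coordinate at a time. Each aligned pair is used at most $C(r/b)^{d-1}$ times. Summation yields
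$$r^{-d}\iint_{|x-y|\le r}|g(x)-g(y)|^2\le Cb\sum_Bv_B+Cr^2e(\Lambda).$$
Integrate over the other centres and sum over $i$. Lemma 4 bounds the result by $C(bR+r^2)\mathcal E(f)$. ∎

### Exchanges

Let $R\le r\le dL$, and let $f$ vanish outside $\mathcal A$. Suppose that, wherever $f\ne0$, each ball of radius $2r$ contains at most $p$ centres with labels in a set $S$. Then
$$\sum_{i,j\in S}\mu\big(1_{|x_i-x_j|\le r}|f^{ij}-f|^2\big)\le Cpr^2\mathcal E(f).\tag{3}$$
Indeed, choose a uniform admissible point $z\in B(x_i,r)$ and use
$$(x_i,x_j)\to(z,x_j)\to(z,x_i)\to(x_j,x_i).$$
Each relocation with $\partial f\ne0$ has at most $p$ possible partners. So the sum is at most $Cp\,\mathcal G_{2r}(f)$.

*Proof of Theorem 2(1).* The variance bound follows from Lemma 1(a) and Proposition 3.

The sum of all transpositions acts on an irreducible representation by the sum of the contents of its diagram [20]. At level $k$, this is at most $N(N-k-1)/2$. Hence
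$$\sum_{i,j}\|f^{ij}-f\|^2\ge2Nk\|f\|^2.$$
Apply (3) with $r=dL$ and $p=N$. ∎

## 4. A quasimode calculus

### The corrector

The environment seen from a tagged sphere is reversible under $\nu^0$; see [21] for tagged particles in such hard-core systems. We keep the notation $\mathcal L,\Gamma$. Let $\zeta=-\mathcal Lx$ be the drift, and put
$$v^\tau=(\tau^{-1}+\mathcal L)^{-1}\zeta.$$
Then $|v^\tau|\le h\tau$ and $\mathcal L(x+v^\tau)=-v^\tau/\tau$.

Let $\mathsf m$ be the spectral measure of $\zeta$. Reversibility gives $\int\mathsf m(du)/u\le\nu^0\Gamma(x)$ and the Green–Kubo formula [22,23]
$$dD=\nu^0\Gamma(x)-\int\mathsf m(du)/u.$$
By dominated convergence and isometry invariance, $v^\tau$ is Cauchy in energy as $\tau\to\infty$, and
$$\tau^{-1}\nu^0|v^\tau|^2\to0,\qquad\nu^0\Gamma(x,x+v^\tau)\to D\,\mathrm{Id},\qquad\nu^0\Gamma(x+v^\tau)\to dD.$$
For vector functions, $\Gamma(\cdot,\cdot)$ is a matrix and $\Gamma(\cdot)$ is its trace on the diagonal.

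The hard core bounds the number of neighbours of every sphere. If two systems use the same proposals, a discrepancy therefore travels distance $r$ in time $t$ with probability at most $Ce^{Ct-cr}$. Changing the configuration outside $B(0,r)$ thus changes $v^\tau$ by at most $C\tau e^{-cr/\tau}$.

Let $v$ be $v^{R^2}$ evaluated after deleting the centres outside $B(0,R^3)$. The resulting errors in $v$, $\mathcal Lv$ and $\Gamma(v)$ are $O(N^{-\infty})$. Put $v_i=v(X-x_i)$.

For fixed $\delta>0$, a truncation of $v^{\tau_0}$ with $\tau_0$ large gives a bounded local function $v^0$, independent of $N$, with $\nu^0\Gamma(v-v^0)\le\delta^2$. Put $v_i^0=v^0(X-x_i)$ and $q_i=\Gamma(x_i,x_i+v_i^0)$. The Palm mean of $q_i$ is $D\,\mathrm{Id}+O(\delta)$.

Spheres within $\ell$ of a wall form a fraction $O(\ell/L)$. Hence Lemma 2 gives, on $\mathcal A$,
$$\begin{gathered}\frac{R^2}N\sum_i|\mathcal L(x_i+v_i)|^2=o(1),\qquad\frac1N\sum_i\Gamma(v_i-v_i^0)\le2\delta^2,\\\frac1N\sum_i\Gamma(x_i+v_i)=dD+o(1).\end{gathered}\tag{4}$$

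Let $\phi$ be a product of cosines satisfying $-D\Delta\phi=\lambda_\phi\phi$ and Neumann conditions, with mean square 1 on $\Lambda$. Its mode numbers are fixed. Define
$$\psi_i=\phi(x_i)+\nabla\phi(x_i)\cdot v_i.$$
Along a Metropolis move,
$$\partial\psi_i=\nabla\phi(x_i)\cdot\partial(x_i+v_i)+O(\ell L^{-2})1_{\{i\text{ moves}\}}.\tag{5}$$

For nonconstant $\phi$, the function $(\psi_1-\psi_2)1_{\mathcal A}$ has level 1. Its squared norm tends to 2, and its energy is at most $CL^{-2}(D+o(1))$. Theorem 2(1) now proves that $D>0$.

### The error as a divergence

Enlarge $\mathbf c$ to a kernel $\hat{\mathbf c}$ by exchanging each pair at distance at most $3R$ at rate $R^{-d-2}$. By (3), its Dirichlet form satisfies
$$\hat{\mathcal E}(f)\le C\mathcal E(f)\quad\text{if }f\text{ vanishes outside }\mathcal A.\tag{6}$$

A transition $(X,X')$ is *near $i$* if a sphere that it moves is within $\ell$ of sphere $i$, in $X$ or in $X'$. Each transition is near at most $C\ell^d$ labels. The transitions near a given label have total rate at most $C\ell^d$. A family indexed by labels is *equivariant* if relabelling the spheres permutes it accordingly.

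The next estimate plays the role of the fluctuation–dissipation decomposition in the nongradient method of Varadhan and Quastel; see [24,25]. We obtain it by averaging over labels in a fixed configuration.

**Proposition 5.** *There are equivariant functions $r_i(X)$ and $J_i(X,X')=J_i(X',X)$, with $|r_i|\le C$ and $0\le J_i\le\ell^C$, such that $J_i$ is supported on transitions near $i$ and*
$$\frac1N\sum_i\Big(r_i^2+\int J_i^2\,\hat{\mathbf c}\Big)=o(1)\quad\text{uniformly on }\mathcal A.\tag{7}$$
*For every $f\in L^1(\mu)$ vanishing outside $\mathcal A$,*
$$\big|\mu\big(f(\mathcal L\psi_i-\lambda_\phi\psi_i-L^{-2}r_i)\big)\big|\le\frac1L\iint J_i|\partial f|\,\hat{\mathbf c}\,d\mu.\tag{8}$$

*Proof.* By a diagonal argument, it suffices to obtain $C\delta^2$ in (7) for each fixed $\delta$.

Averaging $f$ over permutations fixing $i$ preserves the left side of (8) and does not increase the right side. It therefore suffices to prove (8), summed over $i$, for an equivariant family $(F_i)$. Along the exchange of $i$ and $j$, we then have $\partial F_i=F_j-F_i$.

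Call a term *small* if its absolute value is at most
$$\frac1L\,\mu\Big(R^{-d-1}\sum_{|x_i-x_j|\le3R}\varepsilon_{ij}|F_j-F_i|\Big),$$
where the coefficients $0\le\varepsilon_{ij}\le\ell^C$ are equivariant, independent of $F$, and satisfy $R^{-d}\sum_{|x_i-x_j|\le3R}\varepsilon_{ij}^2\le C\delta^2N$ on $\mathcal A$. Such a term is accounted for by adding $R(\varepsilon_{ij}+\varepsilon_{ji})$ to $J_i$ on that exchange.

Take a smooth $w\ge0$, supported in $B(0,1)$ and equal to 1 on $B(0,1/2)$. Put
$$\chi_j(y)=\frac{w((y-x_j)/R)}{\sum_lw((y-x_l)/R)},\qquad A_{ij}=\chi_j(x_i),\qquad U(y)=\sum_j\chi_j(y)F_j.$$
On $\mathcal A$, and one move away from it, the denominator is of order $R^d$ throughout $\Lambda$. Thus $A_{ij}\le CR^{-d}$ and $\|A\|_{\ell^2\to\ell^2}\le C$. For $y\in\Lambda\cap B(x_i,R)$,
$$|\nabla U(y)|+R|\nabla^2U(y)|\le CR^{-d-1}\sum_{|x_j-x_i|\le3R}|F_j-F_i|.\tag{9}$$

Put $\bar A=(A(X)+A(X'))/2$. Since $\sum_jA_{ij}=1$, the discrete product rule gives
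$$\sum_i\mu(F_i\mathcal L\psi_i)=\mathrm I+\mathrm{II}+\mathrm{III},$$
where
$$\begin{aligned}\mathrm I&=\sum_{i,j}\mu\big(A_{ij}(F_i-F_j)\mathcal L\psi_i\big),\\\mathrm{II}&=\frac12\sum_j\iint\Big(\sum_i\bar A_{ij}\partial\psi_i\Big)\partial F_j\,\mathbf c\,d\mu,\\\mathrm{III}&=\sum_{i,j}\mu\big((F_j-F_i)\Gamma(A_{ij},\psi_i)\big).\end{aligned}$$

**Term I** is small by (4) and (5), with $\varepsilon_{ij}=CRL|\mathcal L\psi_i|$.

**Term II.** On Metropolis moves with an endpoint in $\mathcal A$, set $J_j=L|\sum_i\bar A_{ij}\partial\psi_i|$. Define $\psi_i^0$ using $v^0$ in place of $v$. For a given move, $L\partial\psi_i^0$ is bounded by $C_\delta$ and is nonzero for at most $C_\delta$ labels. Each row of $\bar A$ has squared norm at most $CR^{-d}$. Hence, on $\mathcal A$,
$$\sum_j\int J_j^2\,\mathbf c\le CL^2\sum_i\Gamma(\psi_i-\psi_i^0)+C_\delta R^{-d}N\le C\delta^2N.$$

**Term III.** Only pairs $i\ne j$ with $|x_i-x_j|\le2R$ contribute. The change $\partial A_{ij}$ is:

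- $z\cdot\nabla\chi_j(x_i)+O(R^{-d-2})$ when $i$ moves by $z$;
- $O(R^{-d-1})$ when $j$ moves;
- $O(R^{-2d-1})$ when another sphere within $2R$ of $x_i$ moves, and zero otherwise.

Let $\Gamma_j$ be the part of $\Gamma$ due to moves of $j$. By Cauchy–Schwarz and $d\ge2$,
$$\Gamma(A_{ij},\psi_i)=\Gamma(x_i,\psi_i)\cdot\nabla\chi_j(x_i)+O(R^{-d-1})\big(R^{-1}\Gamma(\psi_i)^{1/2}+\Gamma_j(\psi_i)^{1/2}\big).$$
The remainder gives a small term, because $L^2\sum_i\Gamma(\psi_i)\le CN$. By (4), (5) and (9), replacing $\Gamma(x_i,\psi_i)$ by $q_i\nabla\phi(x_i)$ also gives a small term. We are left with the expectation of
$$\sum_i\nabla U(x_i)\cdot q_i\nabla\phi(x_i).\tag{10}$$

Choose a large fixed $R_1=R_1(\delta)$ and put
$$\Xi(y)=|B(0,R_1)|^{-1}\sum_{|x_i-y|\le R_1}q_i-\rho D\,\mathrm{Id}.$$
The mean ergodic theorem gives $\nu|\Xi(0)|^2\le C\delta^2$. Expanding the square and applying Lemma 2, we get $\int_\Lambda|\Xi|^2\le C\delta^2N$ on $\mathcal A$.

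Replace (10) by $\int_\Lambda\nabla U\cdot(\rho D\,\mathrm{Id}+\Xi)\nabla\phi$. By (9), the error is small, with
$$\varepsilon_{ij}=C_\delta\big(R^{-1}+1_{\{\operatorname{dist}(x_i,\partial\Lambda)\le R_1\}}\big).$$
The contribution of $\Xi$ is small too, with $\varepsilon_{ij}=C\int_\Lambda\chi_i|\Xi|$. The Neumann condition finally gives
$$\rho D\int_\Lambda\nabla U\cdot\nabla\phi=\lambda_\phi\sum_jF_j\,\rho\int_\Lambda\chi_j\phi.$$

Set $r_j=L^2\lambda_\phi(\rho\int_\Lambda\chi_j\phi-\psi_j)1_{\mathcal A}$. The local function $\rho\int\chi_j$ is bounded on $\mathcal A$. By the ergodic theorem, it tends to 1 in $\nu^0$-probability. Lemma 2, applied to a truncation, gives $N^{-1}\sum_jr_j^2=o(1)$. ∎

## 5. Variational approach

We prove Theorem 2(2) by removing one label at a time. Let $E_k$ be the infimum of $\mathcal E(f)/\|f\|^2$ over $f\in\mathcal H_k$ vanishing outside $\mathcal A$. Since $E_0\ge0$, it suffices to show, uniformly for $1\le k\le N^{1-\eta}$, that
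$$E_k\le k\lambda\quad\Longrightarrow\quad E_k\ge E_{k-1}+\lambda-o(L^{-2}).\tag{11}$$

The relabellings of $V_k\cap\mathcal H_k$ span $\mathcal H_k$. We can therefore choose $\Psi\in V_k\cap\mathcal H_k$, vanishing outside $\mathcal A$, with
$$\|\Psi\|=1,\qquad\|1_{\mathcal A}\mathcal L\Psi-E_k\Psi\|\le N^{-10}.$$

**Choice of a label.** Average over the first $k$ labels, using (3) and (6). After permuting these labels, we may assume all three of the following:

- (a) The transitions near $k$ and near no label in $\{1,\dots,k-1\}$ contribute at most $CL^{-2}$ to $\hat{\mathcal E}(\Psi)$.
- (b) All transitions near $k$ contribute at most $C\ell^dL^{-2}$.
- (c) $\sum_{j>k}\mu\big(1_{\{x_j,x_k\text{ in one cell}\}}|\Psi^{kj}-\Psi|^2\big)\le CN/(MK^2)$.

Here $C$ does not depend on $K$.

**Choice of a mode.** Let $\mathsf S$ average over permutations of $\{k,\dots,N\}$. Put $N'=N-k+1$ and $u_j=\Psi^{kj}$, so that
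$$\mathsf S(g(x_k)\Psi)=\frac1{N'}\sum_{j\ge k}g(x_j)u_j,\qquad\mu\Big(\frac1{N'}\sum_{j\ge k}u_j^2\Big)=1.$$
By (c), the mean square distance from $u_j$ to its average over the cell of $x_j$ is at most $C/K^2$. Fix $K$ so that this is at most $1/2$. For some cell $Q$, we then have $\|\mathsf S(1_Q(x_k)\Psi)\|\ge c$.

Approximate $1_Q$ in mean square by a fixed finite sum of Neumann eigenfunctions. Cauchy–Schwarz and equidistribution control the error. The constant mode contributes nothing, since $\mathsf S\Psi=0$. Also $|\psi_k-\phi(x_k)|=o(1)$. Hence some nonconstant $\phi$, from a fixed finite list, satisfies
$$\Phi:=\mathsf S(\psi_k\Psi),\qquad c\le\|\Phi\|\le C.$$

The function $\Phi$ lies in $V_{k-1}$. It is orthogonal to $\mathcal H_{\le k-2}$, because multiplication by $\psi_k$ raises the level by at most one. Thus $\Phi\in\mathcal H_{k-1}$.

**The energy of $\Phi$.** Test the approximate eigenvalue equation against $\psi_k\Phi$. The product rule gives
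$$E_k\|\Phi\|^2=\mathcal E(\Phi)+\mu(\Psi\Phi\,\mathcal L\psi_k)-2\mu(\Psi\,\Gamma(\psi_k,\Phi))+O(N^{-10}).\tag{12}$$
Apply (8) with $f=\Psi\Phi$. The main term is $\lambda_\phi\|\Phi\|^2$. Since $\Phi$ is symmetric in $N'\ge N/2$ labels, (7) gives
$$\mu\Big(\Phi^2\Big(r_k^2+\int J_k^2\,\hat{\mathbf c}\Big)\Big)=o(1).\tag{13}$$
The term containing $r_k$ is therefore $o(L^{-2})$. For the right side of (8), use
$$|\partial(\Psi\Phi)|\le|\Phi(X)||\partial\Psi|+|\Psi(X')||\partial\Phi|.$$

On the transitions in (a), the first summand contributes $o(L^{-2})$ by (13). On the other transitions near $k$, the centre $x_k$ is within $C\ell$ of one of $x_1,\dots,x_{k-1}$. By symmetry, this event has $\Phi^2\mu$-measure at most $Ck\ell^d/N$. By (b), these transitions contribute at most $\ell^C(k/N)^{1/2}L^{-2}=o(L^{-2})$.

By the same symmetry, the transitions near $k$ contribute at most $C\ell^d\mathcal E(\Phi)/N$ to $\hat{\mathcal E}(\Phi)$. This controls the second summand and the $\Gamma$ term in (12). We obtain
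$$(E_k-\lambda_\phi)\|\Phi\|^2=\mathcal E(\Phi)+O\big(\ell^CL^{-1}(\mathcal E(\Phi)/N)^{1/2}\big)+o(L^{-2}).$$
This first gives $\mathcal E(\Phi)\le Ck/L^2$, so the whole error is $o(L^{-2})$. Since $\mathcal E(\Phi)\ge E_{k-1}\|\Phi\|^2$ and $\lambda_\phi\ge\lambda$, (11) follows. ∎

## 6. Control of small eigenvalues

Because of rejections, the powers of $T_h$ have no finite trace. We pass to a finite chain.

Divide $\Lambda$ dyadically into *pixels* of side comparable to $N^{-10}$. Let $\mathcal O_*$ consist of the configurations whose occupied pixels are at mutual distance more than 1. Its complement has measure $O(N^{-9})$.

On $\mathcal O_*$, modify the algorithm by also rejecting a move if it leaves $\mathcal O_*$, or if its two pixels contain points at distance at least $h$. This affects each step with probability $O(N^{-10})$. The pixels of the modified chain form a symmetric Markov chain.

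Let $\Sigma$ be the set of pixel configurations in $\mathcal O_*$ in which $\mathcal A$ has relative measure at least $1-N^{-20}$. Their union has measure $1-O(N^{-9})$. Let $P$ be the transition matrix killed outside $\Sigma$. With probability $1-o(1)$, neither change affects the stationary chain during $N^3$ steps.

A function $f$ on $\Sigma$, extended by zero, satisfies
$$\|f-1_{\mathcal A}f\|\le N^{-10}\|f\|,\qquad0\le\mathcal E(f)-N\langle(1-P)f,f\rangle\le CN^{-9}\|f\|^2.$$
The forms $\mathcal E$ and $\mathcal G_r$ have norm $O(N)$. Theorem 2 and Proposition 3 therefore apply to $N(1-P)$, up to negligible errors.

Let $\mathcal N_k(E)$ count its eigenvalues in $[0,\lambda E]$ on functions in $V_k$.

**Proposition 6.** *(a) There is $C$, independent of $K$, such that for large $N$ and all $k,E$,*
$$\mathcal N_k(E)\le M^k(N+1)^MN^{C(E+1)/K}.$$
*(b) For fixed $k$ and $E$, one has $\mathcal N_k(E)=N^{o(1)}$.*

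*Proof.* (a) Fix an assignment of labels to cells that occurs in $\mathcal A$. Resample each sphere among the admissible pixels of its cell. Lemma 1 applies with $\gamma=C_dM/L^d$ and $\Delta=C_dN/M$, so
$$\vartheta\ge(eM)^{-C_d\rho}\ge c/K.$$
Let $G$ be the direct sum of these generators. Its form is at most $C\mathcal G_{dL/K}$. On the spectral subspace being counted, Proposition 3 gives
$$\langle Gf,f\rangle\le C(E+1)K^{-2}\|f\|^2.$$
A function in $V_k$ is determined by its restriction to one assignment in each orbit under permutations of the last $N-k$ labels. There are at most $M^k(N+1)^M$ orbits. Min-max and Lemma 1(b) give the bound.

(b) Given $X$, choose $\alpha_1,\dots,\alpha_N$ independently, with $\alpha_i$ uniform among the cells equal to or touching the cell of $x_i$. For $\alpha$ compatible with $\mathcal A$, the law of $X$ given $\alpha$ is again covered by Lemma 1. For $f$ vanishing outside $\mathcal A$, we obtain
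$$\mathbb E\operatorname{Var}(f\mid\alpha)\le C\mathcal G_{3dL/K}(f)\le CK^{-2}L^2\mathcal E(f).$$
If $f\in V_k$, then $\mathbb E(f\mid\alpha)$ depends only on $\beta$, which records $\alpha_1,\dots,\alpha_k$ and the number of remaining $\alpha_i$ in each cell.

Choose $K=K(E)$ large. On the spectral subspace multiplied by $1_{\mathcal A}$, we have $\|\mathbb E(f\mid\beta)\|^2\ge\|f\|^2/2$. Computing the Hilbert–Schmidt norm of this conditional expectation gives
$$\mathcal N_k(E)\le2\sum_\beta\int_{\mathcal A}\frac{\mathbb P(\beta\mid X)^2}{\mathbb P(\beta)}\,d\mu\le2\sum_\beta\sup_{X\in\mathcal A}\mathbb P(\beta\mid X).$$

Each supremum is at most $C_KN^{-(M-1)/2}$. To see this, root a spanning tree of the cells. Reveal all choices, except whether $\alpha_i$ is the cell of $x_i$ or its parent when it is one of the two and $i>k$. Typically, $M-1$ independent fair binomial variables remain, each with at least $c_KN$ trials. The counts determine these variables, which proves the bound.

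By the cell-count property of $\mathcal A$ and Hoeffding's inequality, the counts typically lie in a fixed box of side $C\sqrt N\log^2N$, uniformly in $X\in\mathcal A$. There are only polynomially many values of $\beta$. Thus
$$\mathcal N_k(E)\le C_KM^k(\log N)^{2(M-1)}.\qquad∎$$

## 7. Proof of the total variation estimates

### Upper bound

Assume $s>\theta$. We first prove
$$\operatorname{tr}(P^{2n}|_{V_m})\le1+o(1).\tag{14}$$

Fix all centres but one and extend a function of that centre by zero to $\mathbb R^d$. Comparison with the free ball walk gives $\mathcal E(f)\le(2-\delta_0)N\|f\|^2$, where $-1+\delta_0>-1$ is the minimum of the Fourier transform of the uniform law on a ball. So $P\ge-1+\delta_0$. The negative eigenvalues contribute at most $N^{CN}(1-\delta_0)^{2n}=o(1)$.

Decrease $s$ slightly to absorb the integer part in $n$. Any other eigenvalue, written $1-\lambda E/N$, contributes at most $N^{-sE}$. By Theorem 2(1), all eigenvalues but possibly one satisfy $E\ge c\max(k,1)$, where $k$ is their level.

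The multiplicity of a level-$k$ eigenvalue in $V_m$ is at most $\binom mk$ times its multiplicity in $V_k$. Indeed, by the branching rule, the invariant vectors are counted by standard tableaux whose first row contains $1,\dots,N-m$. There are at most $\binom mk$ choices for the set of entries below that row.

For $k\le N^{1-\eta}$, we have $E\ge(1-2\eta)k$ and $\binom mk\le N^{(\theta+o(1))k}$. For larger $k$, we have $E\ge ck$ and $\binom mk\le(eN^\eta)^k$. Take $\eta$ small. There is then $\sigma>0$, independent of $K$, such that for large $N$,
$$\binom mkM^kN^{-sE}\le N^{-2\sigma E}.$$

Choose $K$ so that $C/K\le\sigma$ in Proposition 6(a). Eigenvalues with $E\in[j,j+1)$ have level at most $C(j+1)$. Their total contribution is at most
$$C(j+1)(N+1)^MN^{\sigma(j+2)-2\sigma j}.$$
For a large fixed $j_0$, the sum over $j\ge j_0$ is $o(1)$. By Proposition 6(b), those with $c\le E<j_0$ contribute at most $N^{o(1)-2\sigma c}$. This proves (14).

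Let $\mathsf S_m$ average over permutations of the last $N-m$ labels. The killed chain survives with probability $1-o(1)$, so (14) gives
$$|\Sigma|^{-2}\sum_{\xi,\xi'\in\Sigma}\big(|\Sigma|\,(P^n\mathsf S_m)(\xi,\xi')-1\big)^2=o(1).$$
Thus the initial pixel configuration and the randomly relabelled final one are asymptotically independent and uniform.

In particular, with probability $1-o(1)$ no pixel is occupied at both times, so every sphere has changed pixel. Given the initial configuration and such a pixel trajectory, the final centres are independent and uniform in their pixels. This proves the upper bound in Theorem 1. ∎

### Lower bound

The errors in Proposition 5 are only $o(1)$, while we must follow a signal for a number of relaxation times of order $\log N$. We handle this by conditioning on the loss of the signal and estimating entropy.

Assume $s<\theta$. Suppose that, along a subsequence, the averaged distance is at most $1-c_0$. Choose $s'\in(s,\theta)$ and $\eta\in(0,1/2)$ with $(1+\eta)s'<\theta-2\eta$. Put
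$$k=\lfloor N^{\theta-\eta}\rfloor,\qquad t_1=\frac{s'\log N}{2\lambda},\qquad\kappa=2(1+\eta)\lambda,\qquad w(t)=e^{\kappa(t-t_1)}.$$
Then $k\le m$ and $kw(0)\ge N^\eta$.

Let $X_t$ be the stationary process with generator $-\mathcal L$. By time $t_1$ it has made at least $n$ attempts with probability $1-o(1)$. Its averaged distance at that time is therefore at most $1-c_0+o(1)$.

**The signal.** Let $\phi_1(x)=\sqrt2\cos(\pi x^1/L)$. Given $X_0$, choose independent signs $a_1,\dots,a_k$ with means $\phi_1(x_i)/2$. They do not change in time. Let $\mathcal F\ni\phi_1$ be a finite set of nonconstant Neumann eigenfunctions, to be fixed below. With $\psi_i^\phi$ the quasimode of $\phi$, define
$$Z_0=\frac1{\sqrt k}\sum_{i\le k}a_i,\qquad Z_\phi=\frac1{\sqrt k}\sum_{i\le k}a_i\psi_i^\phi,\qquad|Z|^2=\sum_{\mathcal F}Z_\phi^2,\qquad B=\sum_{\mathcal F}\pm Z_\phi^2.$$
The sign in $B$ is $+$ exactly when $\lambda_\phi=\lambda$. The other eigenvalues are at least $2\lambda$, so
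$$\pm(\kappa-2\lambda_\phi)\ge2\eta\lambda.\tag{15}$$
Locality gives $|\partial Z_\phi|\le\ell^C/(L\sqrt k)$ on all transitions of $\hat{\mathbf c}$, and $\Gamma(Z_\phi)\le\ell^C\lambda$.

Dynkin's formula reads
$$B(t_1)=w(0)B(0)+\int_0^{t_1}w(\kappa B-\mathcal LB)\,dt+\mathsf M.\tag{16}$$
The martingale has jumps at most 1 and bracket at most $\ell^{C_1}\lambda\int w(|Z|^2+1)dt$. Apply Markov's inequality to the supermartingale $\exp(-\gamma\mathsf M-\gamma^2\langle\mathsf M\rangle)$, with $\gamma=\ell^{-C_1-1}$. With probability $1-o(1)$,
$$\mathsf M\ge-\ell^{-1}\lambda\int_0^{t_1}w|Z|^2dt-\ell^C.\tag{17}$$

**Conditioning.** There is a typical set $\mathcal A'\subset\mathcal A$, symmetric in the first $k$ labels, on which these $k$ centres equidistribute and, for each $\phi\in\mathcal F$,
$$\sum_{i\le k}r_i^2+\int\Big(\sum_{i\le k}J_i\Big)^2\hat{\mathbf c}=o(k).\tag{18}$$
Equidistribution and the diagonal terms follow from (7) and Hoeffding's inequality for sampling without replacement. Cross terms require two of the first $k$ centres within $C\ell$. By (1), the number of such pairs is typically at most $\ell^C(k^2/N+\sqrt k)$.

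Let $\Omega$ be the event that (17) holds, that $X_t\in\mathcal A'$ for all $t\le t_1$, and that
$$B(0)\ge k/5,\qquad|Z_0|\le\log N,\qquad|Z(t_1)|^2\le\log N.$$
All conditions but the last have probability $1-o(1)$. Indeed, $B(0)/k\to1/4$ in probability, and $\mathbb EZ_0^2\le C$ by (1) and reflection symmetry.

If $X_{t_1}$ were independent of the signs, exchangeability would give $\mathbb E(Z_\phi^2\mid a)\le C(1+Z_0^2)$. The last condition would then hold with probability $1-o(1)$ too. Our assumption on total variation thus gives $\mathbb P(\Omega)\ge c_0/2$.

Put $\mathbb Q=\mathbb P(\cdot\mid\Omega)$. Let $\hat\mu$ be the product of $\mu$ and the uniform law on signs. Let $g_t$ be the density of $(X_t,a)$ under $\mathbb Q$, relative to $\hat\mu$. It is supported on $\mathcal A'$, and invariant under simultaneous permutations of the first $k$ centres and signs. Define
$$H(t)=\hat\mu(g_t\log g_t),\qquad I(t)=\mathcal E(\sqrt{g_t}),\qquad Y(t)=\mathbb E_{\mathbb Q}|Z(t)|^2,$$
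where $\mathcal E$ is also averaged over the signs.

**Lemma 7.** *For each large $K$, one can choose $\mathcal F$ so that*
$$\int_t^{t_1}I\le H(t)+C,\tag{19}$$
$$H\le C_K(Y+\log^2N)+CK^{-2}L^2I,\tag{20}$$
$$|\mathbb E_{\mathbb Q}Z_\phi(\mathcal L-\lambda_\phi)Z_\phi|\le o(1)(\lambda Y+I)+\lambda\ell^C\qquad(\phi\in\mathcal F).\tag{21}$$
*The constant $C$ in (20) does not depend on $K$.*

*Proof.* Inequality (19) is the Donsker–Varadhan bound. By the chain rule, the law of the path on $[t,t_1]$ under $\mathbb Q$ has entropy at most $H(t)+\log(2/c_0)$ relative to the process started from $\hat\mu$.

For $\varepsilon>0$, the bounded potential $W_u=\mathcal L\sqrt{g_u}/(\sqrt{g_u}+\varepsilon)$ satisfies $W_u\le\mathcal L$ as quadratic forms. The Feynman–Kac bound [25, App. 1] shows that $\exp\int_t^{t_1}W_u\,du$ has stationary expectation at most 1. Apply the entropy inequality and let $\varepsilon\to0$ to obtain (19).

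The entropy inequality and the sub-Gaussian bound for independent signs also give
$$\mathbb E_{\mathbb Q}\Big|\frac1{\sqrt k}\sum_{i\le k}a_ie_i(X_t)\Big|^2\le4\delta^2(H+1)\quad\text{if }\frac1k\sum_{i\le k}e_i^2\le\delta^2\text{ on }\mathcal A'.\tag{22}$$

For (20), let $n_Q\sim k/M$ be the number of signed spheres in the cell $Q$, and let $s_Q$ be the sum of their signs. Decompose $H$ by revealing first $X$, then the sums $s_Q$, and then the signs.

The first part is at most $\log(2/c_0)$. A sum of $n_Q$ fair signs takes each possible value $s_Q$ with probability at least $e^{-s_Q^2/n_Q}/(n_Q+1)$. The second part is therefore at most
$$\mathbb E_{\mathbb Q}\sum_Q\big(s_Q^2/n_Q+\log(n_Q+1)\big).$$

For the third part, tensorize over cells. When $|s_Q|\le n_Q/2$, the Lee–Yau inequality [26] for uniform signs with a fixed sum states that
$$\operatorname{Ent}(f^2)\le\frac C{n_Q}\sum_{i,j}\mathbb E|f(a^{ij})-f(a)|^2,$$
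with a universal constant. Otherwise, use the trivial entropy bound $n_Q\log2\le4s_Q^2/n_Q$.

By the symmetry of $g_t$, exchanging two signs has the same effect as exchanging their centres. Apply (3) with $S=\{1,\dots,k\}$, $r=dL/K$ and $p=Ck/M$. This yields
$$H\le\frac{CM}k\mathbb E_{\mathbb Q}\sum_Qs_Q^2+CM\log N+CK^{-2}L^2I.$$
Choose $\mathcal F$ so that each $1_Q$ is within $\delta/2$, in normalized $L^2(\Lambda)$, of the span of $\mathcal F$ and the constants. Then $s_Q/\sqrt k$ is a fixed combination of $Z_0$ and the $Z_\phi$, plus a sum covered by (22). For $\delta$ small in terms of $K$, the resulting multiple of $H$ is absorbed on the left. This proves (20).

For (21), apply (8) with $f=a_iZ_\phi g_t$, sum over $i\le k$, and average over the signs. By (18) and (22), the terms $r_i$ contribute $o(\lambda)\sqrt{Y(H+1)}$.

By symmetry, orient each transition so that $g_t(X)\ge g_t(X')$. Then
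$$|\partial(Z_\phi g_t)|\le2|Z_\phi(X)|\sqrt{g_t(X)}\,|\partial\sqrt{g_t}|+g_t(X)|\partial Z_\phi|.$$
By (6) and (18), the first summand contributes $o(L^{-1})\sqrt{YI}$. The second contributes at most $\lambda\ell^C$. Now use (20). ∎

**Conclusion.** Integration by parts and (19) give
$$\int_0^{t_1}wI\le w(0)(H(0)+C)+\kappa\int_0^{t_1}w(H+C).$$
Here $H(0)\le k\log2+C$. Fix $K$ so that $C\kappa K^{-2}L^2\le1/2$ in (20), and fix the corresponding $\mathcal F$. Then
$$\int_0^{t_1}wI\le Ckw(0)+C\lambda\int_0^{t_1}wY+\ell^C.$$
Take the $\mathbb Q$-expectation of (16). By (15), (17) and (21),
$$\begin{aligned}\mathbb E_{\mathbb Q}B(t_1)&\ge\frac{kw(0)}5+\eta\lambda\int_0^{t_1}wY-o(1)\int_0^{t_1}wI-\ell^C\\&\ge\frac{kw(0)}6-\ell^C\ \ge\ \frac{N^\eta}7.\end{aligned}$$
But $B(t_1)\le|Z(t_1)|^2\le\log N$ on $\Omega$. This contradiction completes the proof of Theorem 1. ∎
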